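\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\Regone}{\widetilde{\mathcal R}_T}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Regret Exponent of Oracle-Efficient\\ Smoothed Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online regression with strongly convex losses, adversarial labels, and covariates whose conditional density is at most $1/\sigma$ with respect to a known measure. Logarithmic regret is attainable for parametric classes, but the known bounds for learners that access the class through an optimization oracle are of order $\sqrt T$. We show that the correct exponent for such learners is $1/3$. Averaging two independent perturbed leaders gives regret $O(d^{2/3}(T/\sigma)^{1/3})$ with two oracle calls per round, where $d$ is the metric entropy of the class. The reason is that averaging creates a negative variance term, and the instability of a perturbed leader is controlled by the same variance. Conversely, for every fixed $\sigma<1$, any learner making polynomially many oracle calls suffers regret $T^{1/3-\varepsilon}$ on some class of polylogarithmic entropy, even with noiseless labels. When the density is also bounded from below, and in particular when $\sigma=1$, the variance also pays for the perturbation, and the same algorithm has regret $O(d\log T)$.
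\end{abstract}

\section{Introduction}

In smoothed online regression, a learner is given a class $\F$ of functions from $\X$ to $[-1,1]$, a number $\sigma\in(0,1]$, and the ability to sample from a probability measure $\mu$ on $\X$. In round $t=1,\dots,T$, an adversary who knows the entire past chooses a distribution $p_t$ satisfying $\sigma p_t\le\mu$. A covariate $x_t\sim p_t$ is drawn, and the adversary, having seen it, chooses a loss $\ell_t:[-1,1]\to\mathbb R$. The learner sees $x_t$, predicts $\hat y_t\in[-1,1]$ using fresh private randomness, and then sees $\ell_t$. Performance is measured by the expected regret
\[
\Reg=\E\Big[\sumT\ell_t(\hat y_t)-\inf_{f\in\F}\sumT\ell_t(f(x_t))\Big].
\]
Unless stated otherwise, the losses are $G$-Lipschitz and $\alpha$-strongly convex. This forces $\alpha\le G$ and gives
\begin{equation}\label{eq:mid}
\ell_t\Big(\frac{u+v}2\Big)\le\frac{\ell_t(u)+\ell_t(v)}2-\frac\alpha8(u-v)^2\qquad\text{for }u,v\in[-1,1].
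\end{equation}

For finite or parametric classes, exponential weights on a cover of $\F$ has regret at most logarithmic in $T$. Its running time, however, is exponential in the entropy of the class. An \emph{oracle-efficient} learner accesses $\F$ only through polynomially many calls to an empirical risk minimization oracle. The oracle-efficient algorithms of \citet{BDGR22} and \citet{HHSY22} have regret $\widetilde O(\sqrt{dT/\sigma})$ for classes of dimension $d$, and their bounds do not improve with curvature. These works leave open whether fast rates are compatible with oracle efficiency. The same gap remains for the logarithmic loss in \citet{BHS23}. We settle this question.

Our starting point is the regret-variance trade-off of \citet{HZC22}. They combine a second-order regret bound with the curvature of the loss to obtain a negative variance term, and use that term to cover other costs, such as corrupted feedback or unobserved losses. We use it to cover the cost of optimizing over $\F$ instead of enumerating $\F$.

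Consider a rule that draws a random $f_t\in\F$ in each round. Let $\Regone$ be the expected regret of the predictions $f_t(x_t)$, and let $V_t=\int\Var(f_t(x))\,dp_t(x)$, where the variance is conditional on the past. We will give an oracle-efficient rule such that
\begin{equation}\label{eq:second}
\Regone\le\frac{C_T}{\eta}+B_T+2G\eta\,\E\sumT V_t\qquad\text{for all }\eta\in(0,\tfrac12],
\end{equation}
with explicit $B_T$ and $C_T$. If $f_t'$ is a conditionally independent copy of $f_t$, then $(f_t(x_t)-f_t'(x_t))^2$ has conditional mean $2V_t$. Taking expectations in \eqref{eq:mid} therefore proves the following.

\begin{lemma}\label{lem:gap}
The predictions $\hat y_t=\frac12(f_t(x_t)+f_t'(x_t))$ satisfy
\begin{equation}\label{eq:gap}
\Reg\le\Regone-\frac\alpha4\,\E\sumT V_t .
\end{equation}
\end{lemma}

For $\eta\le\alpha/(8G)$, the last term of \eqref{eq:gap} cancels the last term of \eqref{eq:second}.

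\begin{example}
Let $\F$ be finite with $|\F|\ge3$, and let $\ell_t(z)=(z-y_t)^2$ with $y_t\in[-1,1]$, so that $G=4$ and $\alpha=2$. With two oracle calls per round we obtain
\[
\Reg\le 207\,(\log|\F|)^{2/3}\,(T/\sigma)^{1/3}.
\]
\end{example}

\begin{remark}
The main variance term of \citet{HZC22} is the squared distance between the learner and the best expert. Ours is the spread of the learner's own distribution over $\F$, as in their treatment of abstention. The new step is to prove \eqref{eq:second} for a distribution that can be sampled with one oracle call.
\end{remark}

Although exponential weights has regret $O(\log|\F|)$ in this example, the exponent $1/3$ cannot be lowered.

\begin{proposition}[Informal]
For every fixed $\sigma<1$ and $\varepsilon>0$, no oracle-efficient learner guarantees regret $\mathrm{poly}(\log|\F|)\,T^{1/3-\varepsilon}$ for the squared loss.
\end{proposition}

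\paragraph{Contributions and Outline.}
Section~\ref{sec:alg} presents the algorithm and its second-order bound. In Section~\ref{sec:smooth} we derive the $O(d^{2/3}(T/\sigma)^{1/3})$ regret bound and prove that its exponents in $T$ and $\sigma$ are optimal. The lower bound is unconditional, and it applies to improper randomized learners with unlimited computation between oracle calls. In Section~\ref{sec:two} we obtain logarithmic regret when the densities are also bounded from below, which includes i.i.d.\ covariates with adversarial labels. The optimal exponent of $T$ is thus $1/3$ for every $\sigma<1$ and drops to $0$ at $\sigma=1$. Section~\ref{sec:ext} treats abstention and the logarithmic loss. The remaining proofs are in the appendices.

\paragraph{Notation.}
Logarithms are natural, $[q]=\{1,\dots,q\}$, and $L_t(f)=\sum_{j\le t}\ell_j(f(x_j))$. For a probability measure $\nu$ and $n\ge0$, we write $P\sim\Pi(n\nu)$ if $P$ is a multiset of a $\mathrm{Poisson}(n)$ number of independent pairs $(x,s)$, where $x\sim\nu$ and $s$ is an independent uniform sign. The union of multisets is written with $+$, and $Z_P(f)=\sum_{(x,s)\in P}sf(x)$. We assume that minima over $\F$ are attained and that minimizers and suprema are measurable, as is the case for finite classes.

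\section{Related work}

\paragraph{Smoothed adversaries and oracles.}
The model goes back to \citet{RST11} and \citet{HRS21}. Our algorithm is a form of Follow the Perturbed Leader \citep{KV05}. Perturbing with a Poisson number of randomly labeled draws from $\mu$ is due to \citet{HHSY22}, who used it to obtain regret $\widetilde O(\sqrt{dT}\sigma^{-1/4})$ in binary classification. \citet{BRS24} show that least squares, which needs no knowledge of $\mu$, has cumulative error of order $\sqrt T$ in well-specified problems, and that this is tight for least squares. Efficient logarithmic regret is known for particular realizable problems \citep{BS22}. We know of no earlier oracle-efficient bound below $\sqrt T$ for general classes.

For i.i.d.\ covariates and adversarial labels \citep{LM09}, random playout gives regret of order $\sqrt T$ when the distribution can be sampled \citep{RSS12}. \citet{WSS24} study the case of an unknown distribution, which we do not address.

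\paragraph{Negative terms from curvature.}
The gain from mixing two functions underlies the star estimator of \citet{A07}. \citet{SB23} predict with the midpoint of two sampled experts, using explicit weights on all experts. Lemma~\ref{lem:offset} is a Poisson version of the offset Rademacher bound of \citet{LRS15}.

\paragraph{Lower bounds for oracle-based learners.}
\citet{HK16} showed that an optimization oracle does not make worst-case online learning efficient. Its adaptations to smoothed adversaries \citep{BDGR22,HHSY22} concern running times below a power of $1/\sigma$, and so give no information when $\sigma$ is constant. Mistake lower bounds for consistency and risk minimization oracles appear in \citet{KS24} and \citet{AHR25}. In our setting the learner can afford to place arbitrary weights on the whole domain, so the class has to be hidden from unrestricted linear optimization. For this we use the description of Rademacher tails by partitions into blocks, due to \citet{MS90}.

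\section{Our Algorithm}\label{sec:alg}

Given the history before round $t$ and a multiset $P$, define the perturbed leader
\begin{equation}\label{eq:leader}
f_{t,P}\in\argmin_{f\in\F}\big\{L_{t-1}(f)-2G\,Z_P(f)\big\}.
\end{equation}
Ties are broken by any rule that does not depend on the order in which $P$ is listed. Computing $f_{t,P}$ takes one call to an oracle that accepts past losses together with linear terms. Oracles of this kind are also used by \citet{BDGR22} and \citet{HHSY22}.

\begin{algorithm}[h]
\caption{Midpoint of two perturbed leaders}\label{alg}
\begin{algorithmic}
\State \textbf{Input} $G$ and intensities $0=m_0<m_1\le\dots\le m_T$
\For{$t=1,\dots,T$}
\State Draw $P_t,P_t'\sim\Pi(m_t\mu)$ independently
\State Compute $f_t=f_{t,P_t}$ and $f_t'=f_{t,P_t'}$
\State Receive $x_t$, predict $\hat y_t=\frac12(f_t(x_t)+f_t'(x_t))$, and receive $\ell_t$
\EndFor
\end{algorithmic}
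\end{algorithm}

We measure the size of $\F$ by a nondecreasing concave function $h:[0,\infty)\to[1,\infty)$ with the following property. For every $k\ge1$, the restriction of $\F$ to any $k$ points has a $1/k$-cover in sup norm consisting of at most $e^{h(k)}$ vectors in $[-1,1]^k$. For a finite class we may take $h=\max\{1,\log|\F|\}$. For pseudo-dimension $v\geq1$ we may take $h(k)=O(v\log(k+2))$ \citep[Theorem 12.2]{AB99}. In this section, $d$ is any number with $d\ge h(2m_T)$.

The analysis compares two quantities. For a probability measure $\nu$, let
\[
I_t(\nu)=\E\big[s\,f_{t,P+(x,s)}(x)\big],\qquad V_t(\nu)=\int\Var_P\big(f_{t,P}(x)\big)\,d\nu(x).
\]
Here the history is fixed, and $x\sim\nu$, the uniform sign $s$, and $P\sim\Pi(m_t\mu)$ are independent. The \emph{influence} $I_t(\nu)$ measures how far one extra point pulls the leader at that point. Note that $V_t=V_t(p_t)$. The next two lemmas do not use convexity.

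\begin{lemma}\label{lem:ftpl}
For $G$-Lipschitz losses,
\[
\Regone\le 2G\,\E\sumT\Big(I_t(p_t)+(m_t-m_{t-1})\,I_t(\mu)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:infl}
If $n>0$ and $n\nu\le m_t\mu$, then for every $\eta\in(0,\frac12]$,
\[
I_t(\nu)\le\eta\,V_t(\nu)+\frac{2d}{\eta n}.
\]
\end{lemma}

It matters that the same measure $\nu$ appears on both sides of Lemma~\ref{lem:infl}. The learner does not know $p_t$, but its perturbation contains a Poisson sample from $p_t$ of expected size $\sigma m_t$. That subsample alone controls the influence under $p_t$. We therefore pay only for variance at the covariates the adversary actually uses, which is the variance that Lemma~\ref{lem:gap} refunds.

\begin{corollary}\label{cor:second}
If $m_1=\dots=m_T=m\ge d$, then \eqref{eq:second} holds with
\[
C_T=\frac{4GdT}{\sigma m}\qquad\text{and}\qquad B_T=9G\sqrt{md}.
\]
\end{corollary}

\begin{remark}\label{rem:ls}
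For the squared loss, a weighted least squares oracle with real targets is enough. Replace each term $-2Gsf(x)$ in \eqref{eq:leader} by $\theta(f(x)-Gs/\theta)^2$, where $0<\theta\le G/4$. We show in Appendix~\ref{app:alg} that this adds at most $\theta m_T$ to the regret bounds, and $\theta$ can be as small as we like.
\end{remark}

\section{Smoothed Covariates}\label{sec:smooth}

From now on, let $\tau=GT/(\alpha\sigma)$ and $d=h(2\tau)$. Balancing the two terms of Corollary~\ref{cor:second} gives our main upper bound.

\begin{theorem}\label{th:upper}
Against every $\sigma$-smooth adversary, Algorithm~\ref{alg} with $m_1=\dots=m_T=d^{1/3}\tau^{2/3}$ satisfies
\[
\Reg\le 41\,G\,d^{2/3}\Big(\frac{GT}{\alpha\sigma}\Big)^{1/3}.
\]
\end{theorem}

For the lower bound we grant the learner a stronger oracle. The domain is finite and known. A query consists of an arbitrary function $\phi_x:[-1,1]\to\mathbb R$ for each $x\in\X$. The answer is the full table of values of a minimizer of $\sum_x\phi_x(f(x))$ over $\F$. The learner has no other access to $\F$, and only oracle calls are counted.

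\begin{theorem}\label{th:lower}
For all $\varepsilon\in(0,1)$ and $c\ge1$ there is $H_0$ such that the following holds. Let $\sigma\in(0,1)$ and $T$ satisfy
\[
H:=\Big\lfloor\min\Big\{T,\ \Big(\frac{(1-\sigma)T}{\sigma}\Big)^{1/3}\Big\}\Big\rfloor\ge H_0 .
\]
There are a finite set $\X$ and a measure $\mu$ such that, for every learner making at most $H^c$ oracle calls, one can find
\begin{itemize}
\item a class $\F\subseteq\{-1,1\}^\X$ with $\log|\F|\le(\log H)^{O(1/\varepsilon)}$, an oracle for $\F$, and a target $f^\star\in\F$,
\item $\sigma$-smooth distributions $p_1,\dots,p_T$, fixed in advance,
\end{itemize}
for which the losses $\ell_t(z)=(z-f^\star(x_t))^2$ give $\Reg\ge H^{1-\varepsilon}$.
\end{theorem}

For $\sigma\le\frac12$, the number $H$ is of order $\min\{T,(T/\sigma)^{1/3}\}$. On these classes, Theorem~\ref{th:upper} and the trivial bound $O(T)$ give regret $H\cdot\mathrm{polylog}(H)$.

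The construction joins two hard problems so that their mistakes add up while their entropies do not. The second problem is planted at random positions in a larger domain. A small fixed family of decoy functions does at least as well as all the planted functions on any query chosen without knowledge of the planting. The oracle therefore reveals nothing about the second problem while the first is being played. This allows us to attach the second problem to the target of the first problem only, without giving that target away. We apply this operation recursively.

\section{Densities Bounded from Below}\label{sec:two}

The adversary of Theorem~\ref{th:lower} keeps most points of the domain at probability zero. If this is ruled out, then $V_t$ controls $V_t(\mu)$ as well. The negative term can then pay for a steadily growing perturbation, and the term $B_T$ disappears.

\begin{theorem}\label{th:two}
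Suppose that $\kappa\mu\le p_t\le\mu/\sigma$ for all $t$, where $\kappa\in(0,1]$. Algorithm~\ref{alg} with $m_t=t\sqrt{\kappa/\sigma}$ satisfies
\[
\Reg\le\frac{128\,G^2d\,(1+\log T)}{\alpha\sqrt{\sigma\kappa}} .
\]
\end{theorem}

For example, with i.i.d.\ covariates from $\mu$, adversarial labels and the squared loss, two oracle calls per round give regret $O(\log|\F|\log T)$ for finite classes and $O(v\log^2T)$ for classes of pseudo-dimension $v$.

\section{Further Extensions}\label{sec:ext}

The proofs of Theorems~\ref{th:upper} and~\ref{th:two} use curvature only through \eqref{eq:gap}. They apply to any way of merging two predictions that gains a multiple of the variance. We give two examples.

In classification with abstention \citep{NZ20}, the functions and labels take values in $\{-1,1\}$. The learner either predicts a label and suffers the zero-one loss, or abstains at cost $\rho<\frac12$. We abstain exactly when the two leaders disagree.

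\begin{corollary}\label{cor:abs}
With two oracle calls per round, the regret with abstention is $O(d^{2/3}\tau^{1/3})$, where $\tau=T/((1-2\rho)\sigma)$ and $d=h(2\tau)$.
\end{corollary}

In probability assignment, each $f\in\F$ specifies a distribution $f(\cdot\mid x)$ on two labels, and the loss is $-\log f(y_t\mid x_t)$. Let $\bar f=(1-\frac1{2T})f+\frac1{4T}$.

\begin{corollary}\label{cor:log}
Let $\F$ be finite with $|\F|\geq3$. With two calls per round to an oracle minimizing signed weighted sums of the losses $-\log\bar f(y\mid x)$, the regret for the logarithmic loss is $O\big((\log|\F|)^{2/3}(T/\sigma)^{1/3}\log(4T)\big)$.
\end{corollary}

Because of the signed weights, this oracle is in general stronger than the maximum likelihood oracle of \citet{BHS23}. The lower bound covers both oracles. As we verify in Appendix~\ref{app:ext}, Theorem~\ref{th:lower} holds up to a constant factor for the logarithmic loss, and for abstention with any fixed $\rho>0$.

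Our results determine the exponents of $T$ and $\sigma$. They do not determine the optimal dependence on $d$, and the upper bounds use exact minimization and samples from $\mu$.

\appendix

\section{Details of Section~\ref{sec:alg} (Our Algorithm)}\label{app:alg}

We use two facts about Poisson processes \citep[Chapters 3 and 4]{LP17}. The union of independent Poisson processes is a Poisson process whose intensity is the sum of their intensities. Also, for $S\sim\Pi(n\nu)$ and bounded measurable $F$, the Mecke equation states that
\[
\E\sum_{z\in S}F(z,S)=n\,\E F(z,S+z),
\]
where on the right $z=(x,s)$ is independent of $S$, with $x\sim\nu$ and $s$ a uniform sign.

Fix the history before round $t$ and suppose that $n\nu\le m_t\mu$. We can write $P\sim\Pi(m_t\mu)$ as $P=S+R$, where $S\sim\Pi(n\nu)$ and $R\sim\Pi(m_t\mu-n\nu)$ are independent. Applying the Mecke equation conditionally on $R$ gives
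\begin{equation}\label{eq:mecke}
\E\,Z_S(f_{t,P})=n\,I_t(\nu).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ftpl} and Remark~\ref{rem:ls}]
We treat all $\theta\in[0,G/4]$ together; the lemma is the case $\theta=0$. Let $\psi_s(z)=-2Gsz+\theta z^2$. For $\theta>0$ this differs from $\theta(z-Gs/\theta)^2$ by a constant. Define
\[
W(L,P)=\min_{f\in\F}\Big\{L(f)+\sum_{(x,s)\in P}\psi_s(f(x))\Big\},\qquad \Phi(L,m)=\E_{P\sim\Pi(m\mu)}W(L,P),
\]
so that $f_{t,P}$ attains $W(L_{t-1},P)$. We have $\Phi(L_0,m_0)=0$. Since $\E Z_P(f)=0$ for each fixed $f$, we also have $\Phi(L_T,m_T)\le\inf_fL_T(f)+\theta m_T$. The multiset $P_t$ is independent of $x_t$, $\ell_t$ and the history. Telescoping therefore gives
\[
\Regone\le\theta m_T+\E\sumT(A_t+D_t),
\]
where, with $P\sim\Pi(m_t\mu)$,
\begin{align*}
A_t&=\E_P\,\ell_t(f_{t,P}(x_t))+\Phi(L_{t-1},m_t)-\Phi(L_t,m_t),\\
D_t&=\Phi(L_{t-1},m_{t-1})-\Phi(L_{t-1},m_t).
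\end{align*}

\emph{The term $A_t$.} As $f_{t+1,P}$ attains $W(L_t,P)$, we have $W(L_t,P)\ge W(L_{t-1},P)+\ell_t(f_{t+1,P}(x_t))$. Hence
\[
A_t\le G\,\E_P\big|f_{t,P}(x_t)-f_{t+1,P}(x_t)\big|.
\]
Suppose that, for some objective $\Lambda$, the function $f$ minimizes $\Lambda(f)+\phi(f(x_t))$ and $g$ minimizes $\Lambda(g)+\psi(g(x_t))$. Adding the two optimality inequalities gives
\[
(\psi-\phi)(g(x_t))\le(\psi-\phi)(f(x_t)).
\]
For $\phi\in\{0,\ell_t\}$, the function $\psi_{+1}-\phi$ is strictly decreasing on $[-1,1]$ and $\psi_{-1}-\phi$ is strictly increasing, because $2G-2\theta>G$. It follows that both $f_{t,P}(x_t)$ and $f_{t+1,P}(x_t)$ lie in the interval
\[
\big[\,f_{t,P+(x_t,-1)}(x_t),\ f_{t,P+(x_t,+1)}(x_t)\,\big].
\]
This interval does not depend on $\ell_t$. Its expected length, over $P$ and $x_t\sim p_t$, is $2I_t(p_t)$. Thus $\E A_t\le2G\,\E I_t(p_t)$.

\emph{The term $D_t$.} Write $P=S+R$ with independent $S\sim\Pi((m_t-m_{t-1})\mu)$ and $R\sim\Pi(m_{t-1}\mu)$. Using $f_{t,P}$ as a candidate in $W(L_{t-1},R)$ gives
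\[
W(L_{t-1},R)-W(L_{t-1},P)\le-\sum_{(x,s)\in S}\psi_s(f_{t,P}(x))\le2G\,Z_S(f_{t,P}).
\]
By \eqref{eq:mecke}, $D_t\le2G(m_t-m_{t-1})I_t(\mu)$.

This proves the lemma with the additional term $\theta m_T$. The proof of Lemma~\ref{lem:infl} below holds for any map $P\mapsto f_{t,P}\in\F$, so the remark follows.
\end{proof}

\begin{lemma}\label{lem:offset}
Let $S\sim\Pi(n\nu)$, let $g:\X\to[-1,1]$ be fixed, and let $\eta\in(0,\frac12]$. Then
\[
\E\sup_{f\in\F}\Big\{Z_S(f-g)-\eta n\int(f-g)^2d\nu\Big\}\le\frac{2h(2n)}\eta .
\]
\end{lemma}

\begin{proof}
Let $S'$ be an independent copy of $S$. Since $n\int(f-g)^2d\nu=\E\sum_{(x,s)\in S'}(f-g)^2(x)$, Jensen's inequality bounds the left side by
\[
\E\sup_{f\in\F}\Big\{\sum_{(x,s)\in S}s(f-g)(x)-\eta\sum_{(x,s)\in S'}(f-g)^2(x)\Big\}.
\]
Condition on the locations $x_1,\dots,x_k$ of the points of $S+S'$, listed in random order. Put $e_j=(f-g)(x_j)\in[-2,2]$. The expression in braces is a sum of $k$ independent terms $\xi_j$, where $\xi_j$ equals $e_j$, $-e_j$ or $-\eta e_j^2$ with probabilities $\frac14,\frac14,\frac12$.

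Replacing $f$ by its nearest element in the $1/k$-cover changes each term by at most $\max\{1,4\eta\}/k\le2/k$. For $|u|\le1$ we have $\cosh u\le1+0.6u^2$ and $e^{-u^2}\le1-0.6u^2$. Hence, for each element of the cover,
\[
\E e^{\eta\xi_j}=\tfrac12\cosh(\eta e_j)+\tfrac12e^{-\eta^2e_j^2}\le1 .
\]
Bounding the exponential of the maximum by the sum of the exponentials shows that the conditional expectation of the supremum is at most $2+h(k)/\eta\le2h(k)/\eta$. Finally, $\E k=2n$ and $h$ is concave.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
Let $g(x)=\E_Pf_{t,P}(x)$. This function is fixed given the history, so $\E Z_S(g)=0$. By \eqref{eq:mecke} and Lemma~\ref{lem:offset},
\[
nI_t(\nu)=\E Z_S(f_{t,P}-g)\le\eta n\,\E\!\int(f_{t,P}-g)^2d\nu+\frac{2h(2n)}\eta\le\eta nV_t(\nu)+\frac{2d}\eta,
\]
where the last step uses $n\le m_t\le m_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
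Smoothness allows $\nu=p_t$ and $n=\sigma m$ in Lemma~\ref{lem:infl}, which gives $I_t(p_t)\le\eta V_t+2d/(\eta\sigma m)$. The only nonzero increment of the intensity is $m_1-m_0=m$. Apply Lemma~\ref{lem:infl} again, with $\nu=\mu$, $n=m$ and parameter $\frac12\sqrt{d/m}$. Since $V_1(\mu)\le1$, we get $mI_1(\mu)\le\frac92\sqrt{md}$. Substitute both bounds into Lemma~\ref{lem:ftpl}.
\end{proof}

\section{Details of Section~\ref{sec:smooth} (Smoothed Covariates)}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $\tau<d$, the claimed bound exceeds $41G\tau\ge2GT$ and holds trivially. Otherwise $m=d^{1/3}\tau^{2/3}$ satisfies $d\le m\le\tau$. Corollary~\ref{cor:second} with $\eta=\alpha/(8G)$ and Lemma~\ref{lem:gap} then give
\[
\Reg\le9G\sqrt{md}+\frac{32Gd\tau}m=41\,Gd^{2/3}\tau^{1/3}.\qedhere
\]
\end{proof}

The rest of this appendix proves Theorem~\ref{th:lower}. Every function on $\{-1,1\}$ is affine. For a class $\F\subseteq\{-1,1\}^\X$, an oracle query is therefore a vector $w\in\mathbb R^\X$, and the answer is a maximizer of $\ip wf$ over $\F$. We write $\|\cdot\|$ for the Euclidean norm, and $w_A$ for the vector $w$ with the coordinates outside $A$ set to zero.

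\subsection{Hiding a class behind decoys}

Fix an integer $r\ge4$. Consider an ordered set of $n$ coordinates, and identify it with the first $n$ columns of a Hadamard matrix of order $2^{\lceil\log_2n\rceil}$. Define the \emph{decoy family} $U\subseteq\{-1,1\}^n$ as follows. A vector belongs to $U$ if the coordinates can be split into at most $64r$ intervals, on each of which the vector agrees with a row of the matrix or with the negative of a row. Specifying an endpoint, a row and a sign for each interval shows that
\begin{equation}\label{eq:Usize}
|U|\le(4n^2)^{64r}.
\end{equation}

Next let $\mathcal Z$ be a finite set and let $q$ be a positive integer. Draw $J_z\in[q]$ uniformly for each $z\in\mathcal Z$, and draw $\beta\in\{-1,1\}^{\mathcal Z\times[q]}$ uniformly, all independently. The \emph{planted copy} of $g\in\{-1,1\}^{\mathcal Z}$ is
\[
g^\uparrow(z,j)=\begin{cases}\beta(z,j)\,g(z)&\text{if }j=J_z,\\ \beta(z,j)&\text{otherwise.}\end{cases}
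\]

\begin{lemma}\label{lem:hide}
Let $D\ge7r$ be an integer, let $q=4D$, and let $\mathcal G\subseteq\{-1,1\}^{\mathcal Z}$ satisfy $\log|\mathcal G|\le D$. Let $U$ be the decoy family on $\mathcal Z\times[q]$. For every fixed $w$,
\[
\Pr\Big(\max_{g\in\mathcal G}\ip w{g^\uparrow}>\max_{u\in U}\ip wu\Big)\le5e^{-r}.
\]
\end{lemma}

\begin{proof}
If there are at most $64r$ coordinates, then $U$ contains all sign vectors and the claim is trivial. Otherwise let $A$ consist of the $28r$ coordinates where $|w|$ is largest. Put $\omega=\min_{i\in A}|w_i|$ and $v=w-w_A$, so that $\|v\|_\infty\le\omega$. We compare both maxima with
\[
\Gamma=\|w_A\|_1+\sqrt{8r}\,\|v\|-8r\omega .
\]

\emph{Some decoy reaches $\Gamma$.} For any interval $K$, the mean of $\ip{w_K}\chi^2$ over the rows $\chi$ of the Hadamard matrix is $\|w_K\|^2$. Hence $\max_{u\in U}\ip wu\ge\sum_K\|w_K\|$ for every partition into at most $64r$ intervals. If $v=0$, it suffices to make each point of $A$ an interval of its own.

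If $v\ne0$, scan the coordinates in order. Close the current interval as soon as the squared norm of $v$ on it reaches $\|v\|^2/(8r)$, doing so at most $8r-1$ times. This produces at most $8r$ intervals $K$, each with $\|v_K\|\le\|v\|/\sqrt{8r}+\omega$. Consequently,
\[
\sum_K\|v_K\|\ge\frac{\|v\|^2}{\|v\|/\sqrt{8r}+\omega}\ge\sqrt{8r}\,\|v\|-8r\omega .
\]
Now refine the partition by making each point of $A$ an interval of its own. This adds at most $56r$ intervals and does not decrease $\sum_K\|v_K\|$. For the refined partition, $\sum_K\|w_K\|=\|w_A\|_1+\sum_K\|v_K\|\ge\Gamma$.

\emph{With high probability no planted function exceeds $\Gamma$.} Let $B=\{(z,J_z):z\in\mathcal Z\}$. For any fixed weights $\lambda_i\in[0,1]$, independence of the $J_z$ and the inequality $e^\lambda\le1+2\lambda$ give $\E\exp(\sum_{i\in B}\lambda_i)\le\exp(\frac2q\sum_i\lambda_i)$. By Markov's inequality,
\begin{equation}\label{eq:sample}
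\Pr\Big(\sum_{i\in B}\lambda_i>\frac2q\sum_i\lambda_i+r\Big)\le e^{-r}.
\end{equation}
Let $A'$ consist of the $q$ coordinates outside $A$ where $|w|$ is largest, or of all of them if there are fewer. Let $C$ be the set of remaining coordinates. Then $|A\cup A'|\le2q$, and $v_i^2\le\|v\|^2/q$ for $i\in C$. Each of the following statements fails with probability at most $e^{-r}$.
\begin{enumerate}
\item[(i)] $|B\cap(A\cup A')|\le2r$. Use \eqref{eq:sample} with $\lambda$ the indicator of $A\cup A'$, and recall that $r\ge4$.
\item[(ii)] $\|v_{B\cap C}\|^2\le2r\|v\|^2/q$. If $v\neq0$, use \eqref{eq:sample} with $\lambda_i=qv_i^2/\|v\|^2$ on $C$ and $\lambda_i=0$ elsewhere.
\item[(iii)] $\beta$ disagrees with the sign of $w$ on at least $7r$ coordinates of $A$, where the sign of $0$ is $1$. By Hoeffding's inequality, this fails with probability at most $e^{-28r/8}$.
\item[(iv)] $\sum_{i\notin B}v_i\beta_i\le\sqrt{2r}\,\|v\|$. This is Hoeffding's inequality conditionally on $B$.
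\item[(v)] $\ip{v_{B\cap C}}{g^\uparrow}\le\sqrt{2(D+r)}\,\|v_{B\cap C}\|$ for all $g\in\mathcal G$. Conditionally on $B$, each $g^\uparrow$ is a uniform sign vector, so Hoeffding's inequality and a union bound apply.
\end{enumerate}
Suppose that all five hold, and fix $g\in\mathcal G$. The vectors $g^\uparrow$ and $\beta$ agree outside $B$. By (i) and (iii), $g^\uparrow$ disagrees with the sign of $w$ on at least $5r$ coordinates of $A$. So $A$ contributes at most $\|w_A\|_1-10r\omega$ to $\ip w{g^\uparrow}$.

By (i), the set $B\cap A'$ contributes at most $2r\omega$. By (iv), the coordinates outside $A\cup B$ contribute at most $\sqrt{2r}\|v\|$. By (ii), (v) and $2(D+r)\le q$, the set $B\cap C$ also contributes at most $\sqrt{2r}\|v\|$. These four bounds add up to $\Gamma$.
\end{proof}

\subsection{The recursive construction}

Fix $\varepsilon$, $c$ and a large integer $H$. Set
\[
\Lambda=\lceil\log H\rceil,\quad k=\lceil10/\varepsilon\rceil,\quad r=\lceil c+1\rceil\Lambda,\quad \bar a=\Lambda^k,\quad D=\Lambda^{k+3},\quad q=4D,
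\]
and let $\bar b$ be the largest integer with $q^{\bar b}\le H$.

An \emph{instance} consists of a domain $\X$, a class $\F\subseteq\{-1,1\}^\X$, an oracle $O$ for $\F$, a target $f^\star\in\F$, and a sequence of distinct points $z_1,\dots,z_M\in\X$. We define random instances $\mathcal I(a,b)$ for $0\le a\le\bar a$ and $0\le b\le\bar b$. Their domains and lengths $M$ are deterministic.

If $a=0$ or $b=0$, the domain is a single point $z_1$ and the class contains both functions on it. The oracle returns the sign of $w$, and the target is uniformly random.

Otherwise take independent instances $\mathcal I_1\sim\mathcal I(a-1,b)$ and $\mathcal I_2\sim\mathcal I(a,b-1)$, and mark their components with the subscripts $1$ and $2$. Let $U$ be the decoy family on $\X_2\times[q]$, and draw a fresh planting $(J,\beta)$ on this set. Define
\[
\X=\X_1\sqcup(\X_2\times[q]),\qquad
\F=(\F_1\times U)\cup\{(f_1^\star,g^\uparrow):g\in\F_2\},\qquad
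f^\star=\big(f_1^\star,(f_2^\star)^\uparrow\big).
\]
The sequence of points is that of $\mathcal I_1$, followed by $(z,J_z)$ as $z$ runs through the sequence of $\mathcal I_2$.

On a query $w=(w_1,w_2)$, the oracle forms two candidates:
\[
O'(w)=\big(O_1(w_1),u(w_2)\big)\qquad\text{and}\qquad O''(w)=\big(f_1^\star,O_2(\tilde w)^\uparrow\big).
\]
Here $u(w_2)$ is the lexicographically first maximizer of $\ip{w_2}u$ over $U$, and $\tilde w(z)=w_2(z,J_z)\beta(z,J_z)$. The oracle returns $O'(w)$ unless $O''(w)$ has strictly larger value. The two candidates are optimal in the two parts of $\F$, so this is a valid oracle.

\begin{lemma}\label{lem:size}
For $H$ large enough, every $\mathcal I(a,b)$ has $|\X|\le H^2$ and $\log|\F|\le D$. The length of $\mathcal I(\bar a,\bar b)$ satisfies $6H^{1-\varepsilon}\le M\le H$.
\end{lemma}

\begin{proof}
Pascal's rule and induction give $M=\binom{a+b}b$ and $|\X|\le q^bM$. Since $\binom{a+b}b\le(a+1)^b\le q^b\le H$, we get $M\le H$ and $|\X|\le H^2$.

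By \eqref{eq:Usize}, every decoy family in the construction has size at most $\bar u=(4H^4)^{64r}$. From $|\F|\le\bar u|\F_1|+|\F_2|$, induction gives $|\F|\le2\bar u^a\binom{a+b}b$. Therefore $\log|\F|=O(c\Lambda^{k+2})$, which is at most $D$ for large $H$.

Finally, for large $H$ we have $1\le\bar b\le\Lambda$ and $q\le\Lambda^{k+4}$. Hence $\bar a/\bar b\ge\Lambda^{k-1}\ge q^{1-\varepsilon/2}$, and
\[
\binom{\bar a+\bar b}{\bar b}\ge(\bar a/\bar b)^{\bar b}\ge(H/q)^{1-\varepsilon/2}\ge6H^{1-\varepsilon}.
\]
The last step holds for large $H$ because $q$ is polylogarithmic in $H$.
\end{proof}

A \emph{predictor for position $i$} is a randomized procedure that receives $z_1,\dots,z_i$ and $f^\star(z_1),\dots,f^\star(z_{i-1})$, makes at most $Q=H^c$ oracle calls, and outputs $\hat y\in[-1,1]$.

\begin{lemma}\label{lem:unpred}
For $H$ large enough, every predictor for any position $i$ of $\mathcal I(a,b)$ satisfies
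\[
\E[\hat y\,f^\star(z_i)]\le10aQe^{-r}\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
The second inequality follows from $Qe^{-r}\le1/H$ and $a\le\Lambda^k$. We prove the first by induction on $a+b$. If $a=0$ or $b=0$, the target is independent of everything the predictor sees, and the expectation is zero.

Let $a,b\ge1$, and suppose first that $i\le M_1$. Run the predictor with $O'$ in place of $O$. This modified run depends only on $\mathcal I_1$ and on the predictor's randomness, and each call to $O'$ needs one call to $O_1$. It is thus a predictor for position $i$ of $\mathcal I_1$. By induction, its correlation with $f^\star(z_i)=f_1^\star(z_i)$ is at most $10(a-1)Qe^{-r}$.

The queries of the modified run are independent of $(\mathcal I_2,J,\beta)$. Since $f_1^\star\in\F_1$, we can have $O(w)\ne O'(w)$ only if
\[
\max_{g\in\F_2}\ip{w_2}{g^\uparrow}>\max_{u\in U}\ip{w_2}u .
\]
Condition on the modified run and on $\mathcal I_2$, and apply Lemma~\ref{lem:hide} to each query. With probability at least $1-5Qe^{-r}$, the oracles $O$ and $O'$ agree on all these queries, and then the true run coincides with the modified run. The two correlations therefore differ by at most $10Qe^{-r}$.

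Suppose next that $i>M_1$. Condition on $(\mathcal I_1,J,\beta)$, which does not change the law of $\mathcal I_2$. The predictor's input can then be computed from the input for position $i-M_1$ of $\mathcal I_2$, and each call to $O$ can be answered with one call to $O_2$. Multiplying the output by $\beta(z_i)$ gives a predictor for $\mathcal I_2$ with the same correlation. By induction, this correlation is at most $10aQe^{-r}$.
\end{proof}

\subsection{Making the adversary smooth}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Draw the instance $\mathcal I(\bar a,\bar b)$, and let $N\le H^2$ be the size of its domain. Add a point $\bot$ at which every function equals $1$. Put $\mu(\bot)=\sigma$, and give each of the other points mass $(1-\sigma)/N$.

Form $M\le H$ consecutive blocks of $\lfloor T/H\rfloor\ge T/(2H)$ rounds each. In block $i$, let
\[
p_t=\frac HT\,\delta_{z_i}+\Big(1-\frac HT\Big)\delta_\bot ,
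\]
and in the remaining rounds let $p_t=\delta_\bot$. Clearly $\sigma p_t(\bot)\le\mu(\bot)$. We also have $\sigma p_t(z_i)\le\mu(z_i)$, because $HN\le H^3\le(1-\sigma)T/\sigma$. So the distributions are $\sigma$-smooth.

The set of rounds with $x_t\ne\bot$ is independent of the instance, and it meets each block with probability at least $1-e^{-1/2}>\frac13$. Condition on this set, and consider its first round $t$ in block $i$. All covariates and losses that the learner has seen by then are determined by $z_1,\dots,z_i$ and $f^\star(z_1),\dots,f^\star(z_{i-1})$. Thus $\hat y_t$ is the output of a predictor for position $i$, and Lemma~\ref{lem:unpred} gives
\[
\E(\hat y_t-f^\star(z_i))^2\ge1-2\,\E[\hat y_tf^\star(z_i)]\ge\tfrac12 .
\]
The target has zero loss. Averaged over the instance, the regret is therefore at least $M/6\ge H^{1-\varepsilon}$, and some fixed instance attains this value. Its class satisfies $\log|\F|\le D=(\log H)^{O(1/\varepsilon)}$ by Lemma~\ref{lem:size}.
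\end{proof}

\section{Details of Section~\ref{sec:two} (Densities Bounded from Below)}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Put $\gamma=\sqrt{\sigma\kappa}$ and $\eta=\alpha/(16G)$. Then $\sigma m_t=\gamma t$, $m_t-m_{t-1}=\kappa/\gamma=m_t/t$, and $m_T\le\tau$. Lemma~\ref{lem:infl} with $\nu=p_t$ and $n=\sigma m_t$ gives
\[
I_t(p_t)\le\eta V_t+\frac{2d}{\eta\gamma t}.
\]
Since $p_t\ge\kappa\mu$, we have $\kappa V_t(\mu)\le V_t$. The same lemma with $\nu=\mu$, $n=m_t$ and parameter $\gamma\eta$ therefore gives
\[
(m_t-m_{t-1})\,I_t(\mu)\le\eta\kappa V_t(\mu)+\frac{2d}{\eta\gamma t}\le\eta V_t+\frac{2d}{\eta\gamma t}.
\]
By Lemmas~\ref{lem:gap} and~\ref{lem:ftpl},
\[
\Reg\le\Big(4G\eta-\frac\alpha4\Big)\E\sumT V_t+\frac{8Gd}{\eta\gamma}\sumT\frac1t\le\frac{128\,G^2d\,(1+\log T)}{\alpha\gamma}.\qedhere
\]
\end{proof}

\section{Details of Section~\ref{sec:ext} (Further Extensions)}\label{app:ext}

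\begin{proof}[Proof of Corollary~\ref{cor:abs}]
Compute the leaders with the losses $\ell_t(z)=(1-y_tz)/2$ and with $G=1$. Compared with the average loss of the two leaders, the learner saves $\frac12-\rho$ when they disagree and loses nothing when they agree. Given the past, they disagree with probability $V_t/2$. Hence \eqref{eq:gap} holds with $\alpha=1-2\rho\le G$, and the proof of Theorem~\ref{th:upper} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Replacing $f$ by $\bar f$ increases its cumulative loss by at most $1$. Put $\lambda=\log(4T)$, and treat the pair $(x_t,y_t)$ as the covariate. This pair is $(\sigma/2)$-smooth with respect to the product of $\mu$ and the uniform distribution on labels.

Compute the leaders for the class of functions $(x,y)\mapsto-\lambda^{-1}\log\bar f(y\mid x)\in[0,1]$, with $\ell_t(z)=z$ and $G=1$. They do not depend on $y_t$, so we may predict with the average of the two corresponding distributions $\bar f(\cdot\mid x_t)$.

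If the leaders have normalized losses $u$ and $v$, the normalized loss of the average is
\[
\frac{u+v}2-\frac1\lambda\log\cosh\frac{\lambda(u-v)}2\le\frac{u+v}2-\frac{(u-v)^2}{12}.
\]
Here we used $\log\cosh z\ge z^2/(2+2|z|)$, $|u-v|\le1$ and $\lambda\ge1$. Thus \eqref{eq:gap} holds for the normalized losses with $\alpha=2/3$. Apply the proof of Theorem~\ref{th:upper} and multiply by $\lambda$.
\end{proof}

\paragraph{The lower bound for these losses.}
View a $\{-1,1\}$-valued function as assigning probability one to its label. Every query to either oracle is then a linear query, as before. Convert each prediction into a guess in $\{-1,1\}$ by taking the more likely label, or by guessing $1$ on abstention. By Lemma~\ref{lem:unpred}, the guess at the first appearance of $z_i$ is wrong with probability at least $3/8$. A wrong guess entails logarithmic loss at least $\log2$, and loss at least $\rho$ in the abstention model. The rest of the proof of Theorem~\ref{th:lower} is unchanged.

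\end{document}
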